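# Limits of Primal-Dual Decomposition and Deep Unrolling with Black-Box Short-Term Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yang, Quek and Zhao treat two-stage stochastic programs by unrolling $J$ iterations of a short-term solver and training the long-term variable and the Lagrange multipliers through it. Their guarantee rests on the claim that KKT points of the unrolled problem satisfy the original KKT conditions up to an error that vanishes as $J$ grows. We study the smallest worst-case error that any solver can provide at regular KKT points. The problems are smooth, have a fixed number of long-term constraints, and are convex in the short-term variable, which ranges over a Euclidean ball of arbitrary dimension. The solver is differentiable, may be randomized, and sees only the short-term subproblem. If only the multipliers are trained, the optimal error is $J^{-\Theta(1)}$. If only the long-term variable is trained, it is $\Theta(1/\log J)$, attained by a randomized solver. If both are trained, it is at least $1/24$ at every depth, already on scalar bilinear problems. Adding the solver's regularizer to the long-term objective removes these obstructions and gives error $O((\log J)/J)$.

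## I. Introduction

This paper concerns two-stage stochastic programs of the form

$$
\begin{aligned}
\mathcal P:\ \min_{x\in\mathcal X,\ y(\cdot)\in\mathcal Y}\ &\mathbb E\,g_0(x,y(\xi),\xi)\\
\text{s.t. }\ &\mathbb E\,g_i(x,y(\xi),\xi)\le0,\quad i=1,\dots,m.
\end{aligned}
$$

The *long-term variable* $x$ is chosen before the state $\xi$ is observed, and the *short-term variable* $y(\xi)$ afterwards. In hybrid beamforming, for instance, these are the analog and digital precoders, and the constraints prescribe average rates.

Liu, Yang, Quek and Zhao [1] decouple the states through the Lagrangian $\mathcal L=g_0+\sum_i\lambda_ig_i$. They run $J$ iterations of a solver on the *short-term subproblem* $\min_{y\in\mathcal Y}\mathcal L(x,\lambda,y,\xi)$ and substitute its output $y^J(x,\lambda,\xi)$ into $\mathcal P$. With $f_i^J(x,\lambda)=\mathbb E\,g_i(x,y^J,\xi)$, this gives the *long-term problem*

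$$
\mathcal P_L^J:\ \min_{x\in\mathcal X,\ \lambda\succeq0}f_0^J(x,\lambda)\quad\text{s.t. }f_i^J(x,\lambda)\le0,\quad i=1,\dots,m,
$$

whose gradients are computed by backpropagation. Theorem 2 of [1] asserts that, under a linear independence condition, each KKT point of $\mathcal P_L^J$ satisfies the KKT conditions of $\mathcal P$ up to an error $O(e(J))$, where $e(J)\to0$. No rate is given, and the solver is left to the designer. We ask how small the error can be when the solver is chosen as well as possible. Earlier work on related questions falls into three groups.

**Convergence of Unrolled Derivatives:** Derivatives of contractive iterations converge [2]. For strongly convex inner problems, the unrolled gradient of the optimal value converges faster than the iterates [3], although the Jacobian error can grow at first [4], [5]. A recent transfer of stationarity from the unrolled to the exact objective also uses strong convexity [6]. Certain flat minima are treated in [3] as well. These results concern specified solvers under curvature or growth conditions.

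**Failures of Approximate Differentiation:** Mehmood and Ochs [7] give convex examples on which standard estimators of the value gradient fail. Shaban et al. [8] turn an error of truncated backpropagation into a failure of stationarity by adding a function of the outer variable, a device we also use. In reinforcement learning, the mean reward of a softmax policy has anomalies that the entropy-regularized value avoids [9]. Such examples leave open whether another solver would succeed.

**Oracle Lower Bounds:** Chain functions [10] and their random rotations [11], [12] give polynomial lower bounds for minimization and stationarity. We use this technique as one ingredient. Chen, Xu and Zhang [13] prove that bilevel problems with a convex lower level can be intractable for zero-respecting algorithms. Their two levels have different objectives. Here, when $m=0$, the two levels have the same objective, and stationarity can be reached without unrolling [14].

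To our knowledge, the accuracy of the KKT points of $\mathcal P_L^J$ has not been optimized over solvers before. Our results concern smooth problems that are convex in $y$, with $\mathcal Y$ a ball, and differentiable solvers that see only the subproblem. The contributions are the following.

- **An error floor for coupled constraints:** With one long-term variable and one long-term constraint, every solver has worst-case error at least $1/24$. A single instance with more long-term variables defeats every convergent solver at all large depths.
- **The optimal rate without long-term constraints:** For $m=0$, the optimal error over randomized solvers is $\Theta(1/\log J)$. Error $\varepsilon$ therefore requires depth $\exp(\Theta(1/\varepsilon))$, even though the subproblems are convex.
- **Two settings with polynomial rates:** The optimal error at regular KKT points is $J^{-\Theta(1)}$ when $x$ is absent. In the general case, a modified long-term objective gives $O((\log J)/J)$.

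Section II sets up the model and gives a counterexample to [1, Theorem 2]. Sections III and IV state the lower and upper bounds, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Assumptions on the Problem and the Solver

Fix a constant $K\ge100$. Constants in asymptotic notation may depend on $K$ and $m$ only. Norms are Euclidean or operator norms. The symbol $\partial_x$ denotes differentiation with $y$ held fixed, whereas $\nabla f_i^J$ includes differentiation through the solver.

**Assumption 1 (The class $\mathcal C(n_x,m)$).**

1. The variable $x$ has at most $n_x$ coordinates, and $\mathcal X$ is compact and convex with nonempty interior. There are at most $m$ long-term constraints.
2. $\mathcal Y$ is the unit ball of $\mathbb R^{n_y}$, with $n_y$ arbitrary. The state takes finitely many values.
3. Each $g_i$ is convex in $y$ and is $C^3$ near $\mathcal X\times\mathcal Y$. On that set, its value and first three derivatives are bounded by $K$.

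**Assumption 2 (Solvers).**

1. A solver $\mathcal A$ maps a convex $C^3$ function $\ell$ on $\mathcal Y$ and an independent random seed $\omega$ to a point of $\mathcal Y$. We set $y^J=\mathcal A(\mathcal L(x,\lambda,\cdot,\xi),\omega)$, and expectations include $\omega$.
2. On every instance, the functions $f_i^J$ are continuously differentiable.

The first condition is what we mean by *black-box*. The second corresponds to the differentiability hypothesis of [1, Theorem 2].

A solver has *depth $J$* if it accesses $\ell$ through at most $J$ adaptive queries in $\mathcal Y$, each returning the value and first three derivatives. Any measurable computation is allowed between queries. This permits momentum, Newton steps and neural layers with weights fixed in advance.

### B. A Counterexample for Gradient Projection

**Example 1.** Take one state, $m=0$, $\mathcal X=\mathcal Y=[-1,1]$, and

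$$
g_0(x,y)=x\left(\tfrac38-y\right)+2\left(|y|-\tfrac14\right)_+^4 .
$$

Run gradient projection from $y^0=0$ with step size $1/16$. For $x\ge0$, the gradient step

$$
y\mapsto y+\tfrac1{16}\left(x-8(y-\tfrac14)_+^3\right)
$$

is increasing on $[0,1]$ and fixes $\frac14+\frac12x^{1/3}\le\frac34$. The iterates thus stay between $0$ and this point. The case $x<0$ is symmetric. Hence the projection is never active and $y^J$ is $C^2$ in $x$. There are no constraints whose independence needs checking, so the hypotheses of [1, Theorem 2] hold.

For $0\le x\le4/J$ we have $y^J=Jx/16$ and $f_0^J=x(3/8-Jx/16)$. For every $J\ge4$, the point $x=3/J$ is therefore stationary for $f_0^J$, yet $\partial_xg_0=3/16$ there.

Local minimizers fail too. Let $J>4096$. At $x=4/J$, the function $f_0^J$ has value $1/(2J)$ and slope $-1/8$, while

$$
f_0^J(8/J)\ge\tfrac8J\left(\tfrac18-J^{-1/3}\right)>\tfrac1{2J}.
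$$

So $f_0^J$ has a local minimizer in $(4/J,8/J)$, at which $\partial_xg_0\ge\frac18-J^{-1/3}>\frac1{16}$.

Theorem 2 of [1] is thus false as stated. Its proof multiplies the short-term residual by the Jacobian of $y^J$ and assigns the product the order of the residual. At $x=3/J$, these two factors have magnitudes $3/J$ and $J/16$.

### C. KKT Error

Write $z=(x,\lambda)$ and $f^J=(f_1^J,\dots,f_m^J)$, and let $N$ with a set as subscript denote the normal cone.

**Definition 1 (Regular KKT point).** A feasible point $z$ of $\mathcal P_L^J$ is a *KKT point* if some $\tilde\lambda\succeq0$ satisfies

$$
-\nabla\big(f_0^J+\tilde\lambda^Tf^J\big)(z)\in N_{\mathcal X\times\mathbb R_+^m}(z),\qquad \tilde\lambda_if_i^J(z)=0\ \ \forall i.
$$

It is *interior* if $z$ lies in the interior of $\mathcal X\times\mathbb R_+^m$. It is *regular* if $\|\lambda\|_\infty\le K$ and all singular values of $\nabla_\lambda f^J(z)$ are at least $1/K$.

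Regularity is a quantitative form of the long-term independence condition of [1]. If both $x$ and $\lambda$ are absent, the single point of $\mathcal P_L^J$ counts as a regular interior KKT point and as a strict local minimizer.

As in [1], short-term accuracy is measured by stationarity and complementarity. For the constraint $(\|y\|^2-1)/2\le0$, this gives

$$
r(\ell,y)=\inf_{\nu\ge0}\left\{\|\nabla\ell(y)+\nu y\|+\tfrac\nu2(1-\|y\|^2)\right\}.
$$

For $y'\in\mathcal Y$ we have $\nabla\ell(y)^T(y-y')\le2\|\nabla\ell(y)+\nu y\|+\nu(1-\|y\|^2)$. Convexity then yields

$$
\ell(y)-\min_{\mathcal Y}\ell\le2r(\ell,y).\tag{1}
$$

**Definition 2 (KKT error).** The error of a feasible point $z$ with respect to $\mathcal P$ is

$$
\operatorname{err}(z)=\operatorname{dist}\big(-\mathbb E\,\partial_x\mathcal L(z,y^J,\xi),N_{\mathcal X}(x)\big)+\mathbb E\,r\big(\mathcal L(z,\cdot,\xi),y^J\big)+\sum_i\lambda_i|f_i^J(z)|.\tag{2}
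$$

The *optimal error* is $e_J^\star(n_x,m)=\inf_{\mathcal A}\sup\operatorname{err}(z)$. The infimum is over solvers of depth $J$, and the supremum is over instances in $\mathcal C(n_x,m)$ and their regular KKT points.

## III. Lower Bounds on the KKT Error

### A. Problems with Coupled Constraints

For a solver $\mathcal A$, let $\varphi(c)$ be its expected output on the scalar function $y\mapsto-cy$. Exact minimization would give $\varphi(\pm1)=\pm1$. We need only

$$
\varphi(1)-\varphi(-1)\ge\tfrac32,\tag{3}
$$

which any convergent method satisfies once $J$ is large.

**Theorem 1 (Error floor).** *Let a solver of any depth satisfy Assumption 2 and (3). There are instances in $\mathcal C(1,1)$, with scalar $y$, three states, and each $g_i$ affine in $x$ and in $y$ separately, with the following properties.*

1. *On one instance, the first term of (2) equals $1/24$ at a regular interior KKT point of $\mathcal P_L^J$.*
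2. *On another, it equals $1/48$ at a regular KKT point that is a strict local minimizer of $\mathcal P_L^J$.*

*Moreover, $e_J^\star(n_x,m)\ge1/24$ for all $J$ and all $n_x,m\ge1$.*

The proof is in Appendix A. In these instances $\partial_xg_1=0$, so a different choice of multiplier cannot remove the error.

The mechanism is as follows. A differentiable solver replaces the sign function by a smooth transition. We put one state at the steepest point of the transition and another on its shoulder. The second state creates a mismatch between $\lambda$ and $\tilde\lambda$, and the first amplifies it into an error in $x$. A sharper transition reduces the mismatch but raises the amplification.

The instances depend on the solver through five numbers. Turning those numbers into long-term variables removes the dependence.

**Corollary 1 (One instance for all solvers).** *If $K$ is at least a suitable absolute constant, there is a single instance in $\mathcal C(21,1)$ on which every solver satisfying Assumption 2 and (3) has a regular interior KKT point with error at least $1/24$.*

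The proof is in Appendix B. Thus no black-box solver restores $e(J)\to0$, even if the rate may depend on the instance.

### B. Problems without Long-Term Constraints

**Theorem 2 (Logarithmic lower bound).** *For every solver of depth $J\ge1$ satisfying Assumption 2, some instance in $\mathcal C(1,0)$, with at most two states and $n_y$ polynomial in $J$, has an interior KKT point with*

$$
\operatorname{err}(z)>\frac1{80\ln(J+1)+400}.
$$

*The same holds with "strict local minimizer" in place of "interior KKT point".*

The proof is in Appendix C. A solver with error $\varepsilon$ must minimize linear functions to constant *relative* accuracy down to slope $e^{-\Omega(1/\varepsilon)}$. It must then also minimize such a function along a narrow valley whose walls it never sees. A slight tilt sends the solver into the walls, after which $J$ queries cannot recover the valley's direction. The attained value then changes faster than any true derivative could, and this creates a false stationary point.

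## IV. Upper Bounds by Regularized Unrolling

### A. Short-Term Sub-Algorithm

We smooth the subproblem with a strongly convex regularizer, in the manner of [15]. Let

$$
R(y)=1-\sqrt{1-\|y\|^2},\qquad G=K(1+mK),\qquad \mu_J=\frac{20G\ln J}{J}.
$$

Given $\mu>0$, start from $y^0=0$ and apply $J$ layers

$$
y^{j+1}=\arg\min_{y\in\mathcal Y}\left\{\nabla\ell(y^j)^Ty+\tfrac G2\|y-y^j\|^2+\mu R(y)\right\}.\tag{4}
$$

Each layer uses one gradient and is a smooth function of $y^j$ and that gradient. Assumption 2 therefore holds, also when $\mu$ is drawn from a compact subinterval of $(0,\infty)$.

### B. Error Analysis

**Theorem 3 (Optimal errors).** *The following hold for all sufficiently large $J$.*

1. *Draw $\ln\mu$ uniformly from $[-\frac12\ln J,-\frac14\ln J]$. On $\mathcal C(n_x,0)$, solver (4) has error at most $8K/\ln J+O(J^{-1/4})$ at every KKT point. Hence $e_J^\star(n_x,0)=\Theta(1/\log J)$ for $n_x\ge1$.*
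2. *Take $\mu=\mu_J$. On $\mathcal C(0,m)$, solver (4) has error $O(\sqrt{(\log J)/J})$ at every regular KKT point. Also $e_J^\star(0,m)=\Omega(J^{-5})$.*

In part 1, the error of the unrolled gradient is, up to a negligible term, an exact derivative with respect to $\ln\mu$. Averaging over $\ln\mu$ leaves only two boundary terms. Theorems 1–3 give the following classification.

| Trained variables | Optimal error $e_J^\star$ | Depth needed for small error $\varepsilon$ |
|---|---|---|
| $\lambda$ only | $J^{-\Theta(1)}$ | $\varepsilon^{-\Theta(1)}$ |
| $x$ only | $\Theta(1/\log J)$ | $\exp(\Theta(1/\varepsilon))$ |
| $x$ and $\lambda$ | at least $1/24$ | no depth suffices |

The last two rows are caused by the formulation of $\mathcal P_L^J$, as the next result shows.

**Theorem 4 (Modified long-term problem).** *Use solver (4) with $\mu=\mu_J$, and replace $f_0^J$ in $\mathcal P_L^J$ and Definition 1 by $f_0^J+\mu_J\mathbb E R(y^J)$. For sufficiently large $J$ and every instance in $\mathcal C(n_x,m)$, every regular KKT point of the modified problem has $\operatorname{err}(z)=O((\log J)/J)$ with respect to the original problem $\mathcal P$.*

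Both theorems are proved in Appendix D.

### C. Scope of the Results

The lower bounds assert that inaccurate KKT points and local minimizers exist. They do not estimate how often a long-term algorithm reaches them. The strict local minimizers constructed in Theorems 1 and 2 lie on the boundary of $\mathcal X$, while those in Example 1 are interior. Policies that use $x$, $\lambda$ or the distribution of $\xi$ other than through the subproblem are outside Assumption 2.

The upper bounds, like [1, Theorem 2], apply to whichever regular KKT points exist. We have not determined the exponent in the first row of the table, or whether a deterministic solver attains the rate in the second.

## V. Conclusions

For smooth problems that are convex in a ball-constrained short-term variable, the accuracy of unrolled decomposition depends on which variables are trained. With differentiable black-box solvers, the best error at regular KKT points decays polynomially for multipliers alone and logarithmically for the long-term variable alone. It does not decay when both are present, which is the case that motivates [1]. Including the solver's regularizer in the long-term objective restores a polynomial rate.

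## Appendix

### A. Proof of Theorem 1

Apply Assumption 2 to the instance $g_0=-xy$, $g_1=y$, $\mathcal X=[-2,2]$ at $\lambda=0$. This shows that $\varphi$ is $C^1$ on $[-2,2]$. Let $M=\max_{[-1,1]}\varphi'$ be attained at $a_0$. By (3), $M>0$.

**Lemma 1.** *Some $b\in[-1,1]$ satisfies $\varphi'(b)\ge1/4$ and $|b|\sqrt{M\varphi'(b)}\ge1/4$.*

*Proof.* Otherwise $\varphi'(c)\le\frac14+\min\{M,1/(16Mc^2)\}$ for all nonzero $c\in[-1,1]$. The minimum has integral $1$ over $\mathbb R$, and hence integral less than $1$ over $[-1,1]$. This gives $\varphi(1)-\varphi(-1)<3/2$, contrary to (3). ∎

Fix this $b$. Take $\mathcal X=[-1,1]$ and three equally likely states, with parameters $a,\eta\in[-1,1]$ and $\kappa,q\in[-2,2]$:

| State | $g_0$ | $g_1$ | Expected output near $(x,\lambda)=(0,2)$ |
|---|---|---|---|
| 1 | $-(a-2\eta+x)y$ | $-\eta y$ | $\varphi(a+x+\eta(\lambda-2))$ |
| 2 | $-(b-2)y$ | $-y$ | $\varphi(b+\lambda-2)$ |
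| 3 | $\kappa x$ | $q$ | irrelevant |

Assumption 1 holds. Set $q=\eta\varphi(a)+\varphi(b)$, so that $f_1^J(0,2)=0$. For a multiplier $\tilde\lambda=2+\Delta$, let $F=3(f_0^J+\tilde\lambda f_1^J)$ and $\beta=(a+\eta\Delta)\varphi'(a)$. At $(0,2)$,

$$
\nabla_\lambda F=-\eta\beta-(b+\Delta)\varphi'(b),\qquad
\nabla_xF=\kappa-\varphi(a)-\beta,\qquad
3\,\mathbb E\,\partial_x\mathcal L=\kappa-\varphi(a).\tag{5}
$$

Also $3\nabla_\lambda f_1^J=-D$, where $D=\eta^2\varphi'(a)+\varphi'(b)$. When $D>0$, the equation $\nabla_\lambda F=0$ gives

$$
\Delta=-\frac{\eta a\varphi'(a)+b\varphi'(b)}D,\qquad
\beta=\frac{\varphi'(a)\varphi'(b)(a-\eta b)}D .
$$

Let $\eta_0=\sqrt{\varphi'(b)/M}\le1$. At $(a,\eta)=(a_0,\pm\eta_0)$ we get $\beta=M(a_0\mp\eta_0b)/2$. By Lemma 1 these two values differ by at least $1/4$, so one of them has $|\beta|\ge1/8$.

Move $(a,\eta)$ along segments from that point to $(a_0,0)$ and then to $(0,0)$. Along this path $D\ge\varphi'(b)\ge1/4$, so $\beta$ is continuous, and it ends at $0$. Fix a point of the path with $|\beta|=1/8$. By (5),

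$$
|\Delta|=|b+\eta\beta/\varphi'(b)|\le3/2,
$$

so $\tilde\lambda\ge1/2$. We also have $|\nabla_\lambda f_1^J|\ge1/12$.

For part 1, take $\kappa=\varphi(a)+\beta$. By (5), the point $(0,2)$ is a regular interior KKT point with $|\mathbb E\,\partial_x\mathcal L|=|\beta|/3=1/24$.

For part 2, take $\kappa=\varphi(a)+\beta/2$ and $\mathcal X=\{x\in[-1,1]:\beta x\le0\}$. Then $-\nabla_xF=\beta/2$ lies in $N_{\mathcal X}(0)=\beta\mathbb R_+$, so $(0,2)$ is a regular KKT point. The distance from $-\mathbb E\,\partial_x\mathcal L=-\beta/6$ to this cone is $1/48$. At nearby feasible points,

$$
f_0^J(x,\lambda)-f_0^J(0,2)=\tfrac1{48}|x|+\tilde\lambda|f_1^J(x,\lambda)|+o(|x|+|\lambda-2|).
$$

The map $(x,\lambda)\mapsto(x,f_1^J)$ has an invertible Jacobian at $(0,2)$. The first two terms therefore dominate the remainder, and the point is a strict local minimizer.

Finally, suppose a solver violates (3). Its expected optimality gap exceeds $1/4$ on one of the functions $\pm y$. By (1), it has error above $1/8$ on an instance without long-term variables. Together with part 1, this gives $e_J^\star\ge1/24$. ∎

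### B. Proof of Corollary 1

Whitney [16] constructed, for each $n\ge2$, a $C^{n-1}$ function on $\mathbb R^n$ that is nonconstant on an arc of critical points. Take such a function $W$ for $n=4$, scaled so that its values on the arc cover an interval of length $2\pi$. Then $\psi=2\sin W$ is $C^3$ and attains every value in $[-2,2]$ at a critical point on the arc.

In the instance for part 1 of Theorem 1, replace $(a,b,\eta,\kappa,q)$ by $(\psi(t_1),\dots,\psi(t_5))$. Each $t_k\in\mathbb R^4$ is a new long-term variable, ranging over a closed ball that contains the arc in its interior. The resulting instance does not depend on the solver, and its derivatives are bounded by compactness.

Given a solver, choose critical points $t_k$ that produce the parameters found in Appendix A. By the chain rule, all $t$-derivatives of $g_i$ and $f_i^J$ vanish at $(x,t,\lambda)=(0,t,2)$. The derivatives in $x$ and $\lambda$ are those of Appendix A. Hence this is a regular interior KKT point with error at least $1/24$. ∎

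### C. Proof of Theorem 2

Let $V(\ell)=\mathbb E\,\ell(\mathcal A(\ell,\omega))$ and $\bar y(\ell)=\mathbb E\,\mathcal A(\ell,\omega)$. Put

$$
N=J+1,\qquad\rho=\frac1{8\sqrt N},\qquad\zeta=\frac\rho{16N},\qquad\delta=\frac{N\zeta^4}{24}=\frac{N^{-5}}{24\cdot2^{28}}.
$$

**Lemma 2.** *For every solver of depth $J$, there are a dimension $n_y$ polynomial in $J$, unit vectors $u,w$ with $0<\|u-w\|\le1/8$, and a convex $C^3$ function $S\ge0$ with $S(w)=0$, such that*

$$
V(S-\delta w^Ty)\le V(-\delta w^Ty)+\tfrac{\delta}{16},\qquad V(S-\delta u^Ty)\ge-\tfrac{5\delta}{16}.\tag{6}
$$

*The value and first three derivatives of $S$ are bounded by $16$ on $\mathcal Y$.*

*Proof.* Let $u_0,\dots,u_N$ be a uniformly random orthonormal frame, independent of $\omega$. Set $d_1=\rho u_0-u_1$ and $d_i=u_{i-1}-u_i$ for $2\le i\le N$. Define

$$
u=u_0,\qquad w=\frac{u_0+\rho\sum_{i=1}^Nu_i}{\sqrt{1+N\rho^2}},\qquad S(y)=\frac1{24}\sum_{i=1}^N(d_i^Ty-\zeta)_+^4 .
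$$

The angle between $u$ and $w$ has tangent $1/8$, and $d_i^Tw=0$ for all $i$. Since $\sum_i(d_i^Th)^2\le4\|h\|^2$ for every $h$, Hölder's inequality gives the derivative bounds. We may assume the solver makes exactly $J$ queries, and we call its output the $N$-th point.

*First run.* Run the solver on $-\delta w^Ty$. Its points $y_1,\dots,y_N$ depend only on $(w,\omega)$. Given these, each $d_i$ is uniform on a sphere of radius at most $\sqrt2$ in $w^\perp$. Hence $\mathbb E(d_i^Ty_j)^2\le2/(n_y-1)$.

Let $E_1$ be the event that $|d_i^Ty_j|<\zeta$ for all $i,j$. On $E_1$, the function $S$ vanishes near every $y_j$. By induction, the run on $S-\delta w^Ty$ then has the same points and the same final value.

*Second run.* Let $S_j$ consist of the first $j$ terms of $S$. Answer the $j$-th query using $S_j-\delta u^Ty$, and call the resulting points $\hat y_j$. Then $\hat y_j$ depends only on $\omega,u_0,\dots,u_{j-1}$. Hence $\mathbb E(u_i^T\hat y_j)^2\le1/(n_y-N)$ for $i\ge j$.

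Let $E_2$ be the event that $|u_i^T\hat y_j|<\zeta/2$ whenever $1\le j\le i\le N$. On $E_2$ we have $S=S_j$ near $\hat y_j$, so this run is the true run on $S-\delta u^Ty$. If its output satisfies $u^T\hat y_N\ge1/4$, then

$$
\sum_id_i^T\hat y_N=\rho\,u^T\hat y_N-u_N^T\hat y_N\ge4N\zeta-\zeta/2\ge2N\zeta .
$$

Jensen's inequality gives $S(\hat y_N)\ge\delta$, so the final value is nonnegative. If instead $u^T\hat y_N<1/4$, the final value is at least $-\delta/4$.

*Choice of the frame.* By Markov's inequality and a union bound, $E_1\cap E_2$ fails with probability at most $6N^2/((n_y-N)\zeta^2)$. This is at most $\delta/400$ for some $n_y=O(N^{10})$. Fix a frame for which the failure probability over $\omega$ is at most $\delta/400$. On failure, the two final values compared in the first run differ by at most $18$, and $S-\delta u^Ty$ is still at least $-\delta$. Both inequalities in (6) follow. ∎

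Let $\varepsilon=1/(80\ln N+400)$. Suppose, for contradiction, that on instances in $\mathcal C(1,0)$ with this $n_y$ and at most two states, the error is at most $\varepsilon$ at all interior KKT points, or at all strict local minimizers. Applying (1) to instances without long-term variables gives

$$
0\le V(\ell)-\min_{\mathcal Y}\ell\le2\varepsilon\tag{7}
$$

for every convex $\ell$ satisfying the bounds of Assumption 1.

**Lemma 3.** *Let $\ell$ be convex and $C^3$, with value and first three derivatives bounded by $20$. Let $h$ be a unit vector, $\ell_x=\ell-x\,h^Ty$ and $v(x)=V(\ell_x)$. For all $x\in[0,1]$,*

$$
|v'(x)+h^T\bar y(\ell_x)|\le4\varepsilon\qquad\text{and}\qquad|v'(x)|\le2.
$$

*Proof.* By Assumption 2, $v$ is $C^1$ on $[-2,2]$. Fix $x_0\in[0,1]$ with $|v'(x_0)|\le2$, and put $\beta=v'(x_0)+h^T\bar y(\ell_{x_0})$. We first show $|\beta|\le4\varepsilon$, for which we may assume $\beta\ne0$. Take two equally likely states with costs $\ell_x(y)$ and $\kappa x$, so that $f_0^J=(v(x)+\kappa x)/2$.

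- With $\kappa=-v'(x_0)$ and $\mathcal X=[-2,2]$, the point $x_0$ is an interior KKT point with error at least $|\beta|/2$.
- With $\kappa=-v'(x_0)+\beta/2$ and $\mathcal X=\{x\in[-2,2]:\beta(x-x_0)\ge0\}$, we have $\nabla f_0^J(x_0)=\beta/4$ and $\mathbb E\,\partial_xg_0=-\beta/4$. So $x_0$ is a strict local minimizer with error at least $|\beta|/4$.

Either supposition gives $|\beta|\le4\varepsilon$. In particular, $|v'|$ takes no value in $(1+4\varepsilon,2]$ on $[0,1]$.

The function $x\mapsto\min_{\mathcal Y}\ell_x$ is $1$-Lipschitz, so (7) gives $|v(1)-v(0)|\le1+2\varepsilon$. By the mean value theorem, $|v'|\le2$ somewhere in $[0,1]$. By continuity, the same holds throughout $[0,1]$. ∎

Apply Lemma 3 with $\ell=0$ and $h=w$. The function $p(x)=w^T\bar y(\ell_x)=-v(x)/x$ is $C^1$ on $(0,1]$, and the lemma says $|xp'(x)|\le4\varepsilon$. By (7), $p(1)\ge1-2\varepsilon$. Since $\ln(1/\delta)\le5\ln N+23$,

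$$
p(\delta)\ge1-2\varepsilon-4\varepsilon\ln(1/\delta)\ge\tfrac34 .
$$

Thus $V(-\delta w^Ty)\le-3\delta/4$, and (6) yields

$$
V(S-\delta u^Ty)-V(S-\delta w^Ty)\ge\tfrac{3\delta}8 .
$$

Now apply Lemma 3 with $\ell=S-\delta w^Ty$ and $h=(u-w)/\|u-w\|$. It bounds the same difference by $2\delta\|u-w\|\le\delta/4$, a contradiction. ∎

### D. Proofs of Theorems 3 and 4

Fix a state and a point $z$ with $\|\lambda\|_\infty\le K$. Then $0\preceq\nabla_y^2\mathcal L\preceq GI$, and the first three derivatives of $\mathcal L$ in $(z,y)$ are $O(1)$. With $s=\sqrt{1-\|y\|^2}$,

$$
\nabla R=\frac ys,\qquad\nabla^2R=\frac Is+\frac{yy^T}{s^3}\succeq I,\qquad\nabla R^T(\nabla^2R)^{-1}\nabla R=s\|y\|^2\le1.\tag{8}
$$

Let $y_\mu$ minimize $\mathcal L+\mu R$. It is unique, and it is interior because $\|\nabla R\|\to\infty$ at the boundary. We write $D_z$ for the Jacobian with respect to $z$. The next lemma is the contraction argument of [2], [3], with the dependence on $\mu$ made explicit.

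**Lemma 4.** *Uniformly for $\mu\in[\mu_J,1]$, we have $\|y^j-y_\mu\|=O(J^{-10})$ for $j\in\{J-1,J\}$, and*

$$
\|D_zy_\mu\|=O(J),\qquad\|D_zy^J-D_zy_\mu\|=O(J^{-6}),\qquad r(\mathcal L,y^J)=O(\mu).
$$

*Proof.* Put $\tau=\mu/G\le1$, $\theta=1/(1+\tau)$ and $\Pi=(\mathrm{Id}+\tau\nabla R)^{-1}$. A layer is the map $T(y,z)=\Pi(y-\nabla_y\mathcal L/G)$, and its fixed point is $y_\mu$. By (8), $\|D\Pi\|\le\theta$. Hence

$$
\|D_yT\|\le\theta,\qquad \|D_zT\|=O(1),\qquad \|y^j-y_\mu\|\le\theta^j,\qquad \|D_zy_\mu\|=O(1/\tau).
$$

The inverse of $\nabla R$ is $\sigma(p)=p/\sqrt{1+\|p\|^2}$, whose Jacobian is positive semidefinite and $6$-Lipschitz. The map $Q=(\sigma+\tau\,\mathrm{Id})^{-1}$ is therefore $\tau^{-1}$-Lipschitz, and $DQ=(D\sigma(Q)+\tau I)^{-1}$ is $6\tau^{-3}$-Lipschitz. Since $\Pi=\mathrm{Id}-\tau Q$, both $D_yT$ and $D_zT$ are $O(\tau^{-2})$-Lipschitz in $y$.

Subtracting the differentiated fixed-point equation from the differentiated iteration gives

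$$
\|D_zy^{j+1}-D_zy_\mu\|\le\theta\|D_zy^j-D_zy_\mu\|+O(\tau^{-3}\theta^j).
$$

The Jacobian error after $J$ layers is thus $O(J\tau^{-3}\theta^{J-1})$. As $1/\tau\le J$ and $\theta^J\le e^{-\tau J/2}\le J^{-10}$, the first three claims follow.

For the last claim, take $\nu=\mu/s$ with $s$ evaluated at $y_\mu$. At that point $\nabla_y\mathcal L+\nu y_\mu=0$, $\nu s^2/2\le\mu/2$, and $\nu^2=\mu^2+\|\nabla_y\mathcal L\|^2=O(1)$. Using the same $\nu$ at $y^J$ gives $r\le\mu/2+O(J^{-10})$. ∎

At $y_\mu$, let $P=(\nabla_y^2\mathcal L+\mu\nabla^2R)^{-1}$ and $B=D_z\nabla_y\mathcal L$, the latter with $y$ held fixed. Differentiating $\nabla_y\mathcal L+\mu\nabla R=0$ gives $D_zy_\mu=-PB$ and $dy_\mu/d\mu=-P\nabla R$. Therefore

$$
(D_zy_\mu)^T\nabla_y\mathcal L=\mu B^TP\nabla R=-\frac{d}{d\ln\mu}\,\partial_z\mathcal L(z,y_\mu,\xi).\tag{9}
$$

*Proof of Theorem 3, part 1.* For large $J$, the range of $\mu$ lies in $[\mu_J,1]$. Average (9) over the interval of $\ln\mu$, whose length is $\frac14\ln J$. With Lemma 4 and $\|\partial_xg_0\|\le K$, this gives

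$$
\big\|\nabla f_0^J-\mathbb E\,\partial_xg_0(x,y^J,\xi)\big\|\le\frac{8K}{\ln J}+O(J^{-6}).
$$

At a KKT point, this bounds the first term of (2). The second term is $O(J^{-1/4})$ and the third is absent. Theorem 2 supplies the matching lower bound.

*Proof of Theorem 3, part 2.* Let $z$ be a regular KKT point and $\Delta=\tilde\lambda-\lambda$. Let $B_\lambda$ be the $\lambda$-block of $B$, whose columns are the $\nabla_yg_i$. Set $H=\mathbb E\,B_\lambda^TPB_\lambda\succeq0$.

By Lemma 4, $\nabla_\lambda f^J=-H+O(J^{-6})$. Regularity then gives $H\succeq I/(2K)$ for large $J$. By (9),

$$
\nabla_\lambda(f_0^J+\tilde\lambda^Tf^J)=\gamma-H\Delta+O(J^{-6})(1+\|\Delta\|),\qquad\gamma=\mathbb E\,\mu B_\lambda^TP\nabla R.
$$

Since $\tilde\lambda\succeq0$, the KKT condition makes the inner product of the left side with $\Delta$ nonnegative. With $t=(\Delta^TH\Delta)^{1/2}$, we obtain

$$
t^2\le\Delta^T\gamma+O(J^{-6})(t+t^2).\tag{10}
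$$

The Cauchy–Schwarz inequality, $P\preceq(\mu\nabla^2R)^{-1}$ and (8) give

$$
\Delta^T\gamma\le t\,\big(\mathbb E\,\mu^2\nabla R^TP\nabla R\big)^{1/2}\le t\sqrt\mu .
$$

Hence $\|\Delta\|=O(\sqrt{\mu_J})$. Because $\tilde\lambda_if_i^J=0$, the third term of (2) is at most $K\sqrt m\,\|\Delta\|$. The second is $O(\mu_J)$ and the first is absent.

For the lower bound, take $\ell=S-\delta u^Ty$ from Lemma 2, whose proof uses only the depth of the solver. We have $\min\ell\le\ell(w)\le-7\delta/8$. By (6) and (1), the expected residual is at least $\delta/4=\Omega(J^{-5})$. ∎

*Proof of Theorem 4.* The optimality condition of the last layer is

$$
\nabla_y\mathcal L(y^{J-1})+G(y^J-y^{J-1})+\mu\nabla R(y^J)=0.
$$

By Lemma 4, $\nabla_y(\mathcal L+\mu R)(y^J)=O(J^{-10})$ and $\|D_zy^J\|=O(J)$. Write $\hat f_0^J$ for the modified objective and again let $\Delta=\tilde\lambda-\lambda$. The chain rule gives

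$$
\nabla(\hat f_0^J+\tilde\lambda^Tf^J)=\big(\mathbb E\,\partial_x\mathcal L,\ 0\big)+\sum_i\Delta_i\nabla f_i^J+O(J^{-9}).
$$

The argument leading to (10) applies to the $\lambda$-block, now with $\gamma=0$. Thus $\|\Delta\|=O(J^{-6})$. Since $\|\nabla_xf_i^J\|=O(J)$, the $x$-block shows that the first term of (2) is $O(J^{-5})$. The second term is $O(\mu_J)$ and the third is $O(J^{-6})$. ∎
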